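\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}

\begin{document}

\title{Maximizing Weighted Throughput Online in an On/Off Fading Channel with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online transmission of weighted unit-length packets with deadlines over an on/off fading channel whose states reach the transmitter only after $D$ time steps. An oblivious adversary chooses the packets and the fade states, and weights lie in $[1,W]$. For all $D \ge 4$ and $W \ge 1$, we determine up to constant factors the best competitive ratio of randomized algorithms for weighted throughput. If packets are sent uncoded, it is $\Theta(\lambda \cdot \min\{\log 2W, \lambda\})$, where $\lambda = \log D / \log\log D$. If the transmitter may code across packets and headers are free, it is $\Theta(\log\log D \cdot \min\{\log 2W, \log D\})$. This upper bound uses only exclusive-or, and the lower bound holds for all codes. For unit weights, coding thus lowers the ratio exponentially, from $\Theta(\log D/\log\log D)$ to $\Theta(\log\log D)$, on a single link with a single receiver. Both lower bounds hold even if all release times, deadlines and weights are known in advance.
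\end{abstract}

\section{Introduction}

A wireless transmitter learns the quality of its channel from reports sent by the receiver, and these reports take time to arrive. A packet with a short deadline may expire before the transmitter hears whether it got through. The transmitter must then choose between repeating a valuable packet that may have been received already and moving on to another one. In this paper, we determine how much weighted throughput this uncertainty costs in the worst case.

Competitive analysis of packets with weights and deadlines began with the bounded-delay model, in which the link never fails~\cite{H01,KLMPSS04}. The best deterministic ratio there is the golden ratio~\cite{VCJS19}. Li and Zhang~\cite{LZ09,ZL11} posed the problem for fading channels, and asked how the ratio depends on whether the fade states or the packets are known in advance. Their algorithms rely on a look-ahead assumption: when the transmitter starts a packet, it knows that the channel will carry it. For a channel that is either on or off in each step, immediate feedback is as good as this look-ahead. The problem is then a special case of collecting items from a dynamic queue, where the greedy algorithm is $2$-competitive and the randomized algorithm of~\cite{CCFJST06} is $e/(e-1)$-competitive~\cite{B08}. Competitive scheduling under adversarial jamming has been studied for packets without deadlines~\cite{FGKWZ13,BJSV17}.

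Transmission without timely feedback is a familiar subject in information theory. Priority encoding transmission~\cite{ABELS96} protects messages of different importance that share one block of transmissions. Streaming codes~\cite{LH12} meet every deadline of a periodic stream under a prescribed family of erasure patterns. The effect of infrequent feedback on streaming has been analyzed for random erasures~\cite{JKW14}. These results do not compare an algorithm with the optimum for the actual packets and the actual channel. We are not aware of earlier competitive bounds, upper or lower, for arbitrary deadlines and fade states in terms of the feedback delay.

We drop the look-ahead assumption and let the state of an on/off channel be reported after $D$ steps. For weights in $[1,W]$, we find the optimal randomized competitive ratio against an oblivious adversary, up to constant factors. With $\lambda = \log D/\log\log D$, the results are as follows.
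\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & scheduling (no coding) & coding (free headers) \\ \hline
unit weights & $\Theta(\lambda)$ & $\Theta(\log\log D)$ \\
weights in $[1,W]$ & $\Theta(\lambda \cdot \min\{\log 2W, \lambda\})$ & $\Theta(\log\log D \cdot \min\{\log 2W, \log D\})$ \\
arbitrary weights & $\Theta(\lambda^2)$ & $\Theta(\log D \cdot \log\log D)$
\end{tabular}
\end{center}
Three conclusions follow. First, no code has a ratio independent of the delay, even for unit weights. Second, coding reduces the cost of the delay exponentially for unit weights, although it is useless to a transmitter that knows the fade states. Third, knowing the packet sequence in advance improves the ratio by at most a constant factor: our algorithms are online, while our lower bounds use packet sequences that are announced beforehand.

Our algorithms find a few groups of packets with the following property: either some group still consists largely of undelivered packets, or the packets delivered so far already pay for the optimum's choice. A scheduling algorithm has to guess the useful group. A coding algorithm adds up packets from many groups. Delivered packets cancel at the receiver, so it only has to guess roughly \emph{how many} groups are useful. The device of sampling at a random power-of-two rate to isolate one item is borrowed from radio broadcasting~\cite{BGI92} and pliable index coding~\cite{BF15,SF16}.

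Our lower bound for codes telescopes conditional entropies, as do the converse for priority encoding~\cite{ABELS96} and the area theorem for erasure channels~\cite{AKB04}. The difficulty here is that the hard fade patterns are not subsets of one another. They have the same number of on steps up to a constant factor, and differ in how bursty they are at each time scale. We generate them by Poisson branching processes, for which greater burstiness never increases the expected entropy received. This comparison is in the spirit of the supermodular order~\cite{MS02}, and we prove it directly.

\section{Model}

Time consists of steps $1, 2, \ldots$. A packet $p$ has an integer \emph{release time} $r_p$, an integer \emph{deadline} $d_p \ge r_p$, and a \emph{weight} $w_p \in [1,W]$. These are its \emph{characteristics}. We allow $W = \infty$. The \emph{window} of $p$ is $I_p = \{r_p, \ldots, d_p\}$, and $p$ is \emph{alive} in the steps of its window, whether or not it has been delivered. The packet carries a \emph{payload} $M_p \in \{0,1\}^l$, where $l \ge 1$ is arbitrary. Payloads are independent and uniformly random. We write $w(P)$ for the total weight of a set $P$ of packets. Logarithms are to base $2$.

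In step $t$ the channel is either \emph{on} ($q_t = 1$) and carries $l$ bits, or \emph{off} ($q_t = 0$) and carries nothing. Let $S$ be the set of on steps. An \emph{instance} consists of $S$ and the characteristics of finitely many packets. It is fixed before the payloads and the algorithm's random bits are drawn.

\begin{definition}
{\bf Delayed-feedback setting.} In step $t$, the transmitter knows $D$, $W$, the packets with $r_p \le t$, and the fade states $q_s$ with $s \le t - D$. We say that the \emph{packet sequence is known} if, in addition, the characteristics of all packets are given in advance. A payload is never available before its release time.
\end{definition}

\begin{definition}
{\bf Scheduling and coding.} A \emph{scheduling algorithm} sends at most one alive packet in each step, without looking at payloads. It may send a packet many times. A packet is \emph{delivered} if it is sent in an on step.

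A \emph{coding algorithm} sends in step $t$ a string $X_t \in \{0,1\}^l$, which is an arbitrary function of its knowledge and its random bits. The receiver gets $X_t$ if $t \in S$. It is also told the packets' characteristics, the fade states so far, and the random bits. A packet $p$ is \emph{delivered} if the receiver's information at the end of step $d_p$ determines $M_p$.
\end{definition}

The \emph{weighted throughput} is the total weight of the delivered packets. The free information given to the receiver makes our lower bound stronger. Our coding algorithm needs only a header naming the $O(\log D)$ packets that it has added up, just as a scheduling algorithm needs a header naming one packet.

The model of~\cite{LZ09} also allows fractional states, where a packet is completed once the states of its transmission steps sum to $1$. Without look-ahead, that model has no bounded ratio, even for randomized scheduling of a known sequence of unit-weight packets with immediate feedback. To see this, give packet $i$ the window $\{i, \ldots, m+i\}$ for $i = 1, \ldots, m$, and choose $i^*$ uniformly from $\{1,\ldots,m\}$. Let the state be $1/(m+2)$ before step $m+i^*$, let it be $2/(m+2)$ in that step, and let it be $0$ afterwards. Only packet $i^*$ can be completed, and only if it is being sent in step $m$. An algorithm does this with probability at most $1/m$, and the construction can be repeated. For this reason we work with on/off states.

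\section{Algorithms and Analysis}

We compare an online algorithm with an offline schedule that knows the whole instance $\mathcal I$. Its throughput $\OPT(\mathcal I)$ is the maximum weight of a set of packets that can be matched to distinct on steps in their windows.

\begin{definition}
{\bf Competitive ratio.} A randomized algorithm with weighted throughput $\ALG(\mathcal I)$ is \emph{$c$-competitive} if there is a constant $\delta$ such that $\OPT(\mathcal I) \le c \cdot \E[\ALG(\mathcal I)] + \delta$ for every instance $\mathcal I$. It is \emph{strictly} $c$-competitive if $\delta = 0$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $D \ge 4$, $W \ge 1$, and $\lambda = \log D/\log\log D$. On an on/off channel with feedback delay $D$, the optimal competitive ratio is
\begin{enumerate}
\item $\Theta(\lambda \cdot \min\{\log 2W, \lambda\})$ for randomized scheduling algorithms, and
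\item $\Theta(\log\log D \cdot \min\{\log 2W, \log D\})$ for randomized coding algorithms.
\end{enumerate}
The hidden constants are absolute. Both statements hold whether or not the packet sequence is known.
\end{theorem}

The lower bounds are Theorems~\ref{thm:lbsched} and~\ref{thm:lbcode}, and the upper bounds are Theorems~\ref{thm:ubsched} and~\ref{thm:ubcode}. Randomization is essential for scheduling. Given $\lfloor \sqrt D \rfloor$ unit-weight packets with a common window of $D$ steps, a deterministic scheduling algorithm has $\lfloor \sqrt D \rfloor$ steps in which it sends at most one distinct packet. The adversary turns on exactly these steps.

We use one elementary fact about entropy. For a set $P$ of packets, $M_P$ is the tuple of their payloads. Similarly, $X_S = (X_t)_{t \in S}$.

\begin{lemma}
\label{lem:entropy}
Let $X$ and $V$ be finite random variables, with $V$ independent of $M_P$. Suppose that for each $p \in P$, with probability at least $x_p$, the value of $(X,V)$ determines $M_p$. Then
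\[
H(X \mid V) - H(X \mid V, M_P) \ \ge \ l \sum_{p \in P} x_p .
\]
\end{lemma}

\begin{proof}
The left side equals $H(M_P \mid V) - H(M_P \mid X, V)$. The first term is $l|P|$. The second is at most $\sum_{p \in P} H(M_p \mid X, V) \le \sum_{p \in P} l(1 - x_p)$.
\end{proof}

The lemma shows that $\OPT$ is also the right benchmark for codes. Fix an instance and the random bits of a coding algorithm, which may even know the instance. Let $x_p$ be the probability that $p$ is delivered. For an interval $J$ of steps, apply the lemma with $X = X_{S \cap J}$, with $V$ the payloads released before $J$, and with $P = \{p : I_p \subseteq J\}$. We get $\sum_{p \in P} x_p \le |S \cap J|$. Since a union of windows is a disjoint union of intervals, these inequalities give Hall's condition for a fractional matching that covers each $p$ to the extent $x_p$. The bipartite matching polytope is integral, so $\sum_p w_p x_p \le \OPT$. In particular, every competitive ratio is at least $1$.

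\subsection{The lower bounds on the competitive ratio}

When $D$ is bounded, both expressions in Theorem~\ref{thm:main} are bounded. So we may assume here that $D$ is larger than a suitable absolute constant. Put
\[
\Lambda = \lceil \log D \rceil, \qquad \beta = \Lambda^6, \qquad \mu = \left\lfloor \frac{\log D}{16 \log \beta} \right\rfloor = \Theta(\lambda).
\]
Both lower bounds use the same construction. It has positive integer parameters $u$, $L$ and $K$, which must satisfy
\begin{equation}
\label{eq:params}
N := uL \le \mu, \qquad R := \lceil K/u \rceil \le \mu, \qquad 2^u \le \sqrt\beta, \qquad 2^{K-1} \le W .
\end{equation}

\paragraph{The packets.}
Take an ordered tree with leaves on level $0$ and root on level $N+1$. A node on level $j$ has $\Delta_j$ children, where $\Delta_1 = \Delta_{N+1} = \beta^{2R+6}$ and $\Delta_j = \beta^{10}$ for $2 \le j \le N$. The number of leaves is
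\[
F = \beta^{10N + 4R + 2} \le \beta^{16\mu} \le D .
\]
We identify the leaves with the steps $1, \ldots, F$, and each node with the interval of leaves below it. The transmitter learns no fade state during these steps.

For $1 \le j \le N$ and an integer $\rho \ge 0$, let
\[
\kappa(j,\rho) = u\rho + \lfloor (j-1)/L \rfloor .
\]
The pair $(j,\rho)$ is a \emph{layer} if $\kappa(j,\rho) < K$, and $\kappa(j,\rho)$ is then its \emph{tier}. Each tier $0, \ldots, K-1$ has exactly $L$ layers, and every layer has $\rho < R$. Let $v_k = 2^{K-1-k}$. For each node on level $j$, the layer $(j,\rho)$ contains $\beta^{5j + 2\rho + 1}$ packets. Their window is that node, and their weight is $v_{\kappa(j,\rho)}$. This packet sequence is fixed and known to the algorithm.

\paragraph{The fade states.}
The adversary controls how bursty the channel is on each level of the tree.

\begin{definition}
{\bf Profiles.} A \emph{profile} is a vector $y \in \{0, \ldots, R\}^N$. It is \emph{smooth} if $|y_j - y_{j-1}| \le 2$ for $2 \le j \le N$. A layer $(j,\rho)$ is \emph{closed} under $y$ if $\rho < y_j$, and \emph{open} otherwise.
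\end{definition}

Given a profile $y$, define
\[
n_0 = 1, \qquad n_j = \beta^{5j + 2y_j} \ \ (1 \le j \le N), \qquad n_{N+1} = n := \beta^{5N + 2R + 5}, \qquad b_j = n_j / n_{j-1} .
\]
Note that $n$ does not depend on $y$. If $y$ is smooth, then
\begin{equation}
\label{eq:smooth}
\beta \le b_j \le \Delta_j/\beta \qquad (1 \le j \le N+1).
\end{equation}
Place one \emph{token} on the root. Each token on a node of level $j \ge 1$ produces a Poisson number of offspring tokens, with mean $b_j$. Each offspring is placed on a uniformly random child of that node. All these choices are independent. The set $S_y$ of on steps consists of the leaves that receive a token.

The expected number of tokens on level $j$ is $n/n_j$. Hence $\E|S_y| \le n$, and by symmetry each step is on with probability at most $n/F$. We write $\OPT(y)$ and $\ALG(y)$ for the expected throughputs when $S = S_y$. The next two lemmas say that one open layer suffices to keep the channel busy, while the closed layers are nearly worthless.

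\begin{lemma}
\label{lem:open}
If $y$ is smooth and some layer of tier $k$ is open, then $\OPT(y) \ge n v_k/2$.
\end{lemma}

\begin{proof}
Consider ordered pairs of distinct leaf tokens. The expected number of pairs whose last common ancestor token is on level $i$ is $(n/n_i) \, b_i^2 \, n_{i-1}^2 = n \, n_i$. Such a pair lies in a single node of level $j$ with probability $1$ if $i \le j$, and with probability $1/(\Delta_{j+1} \cdots \Delta_i)$ if $i > j$. Let $C_j$ be the number of pairs that lie in a single node of level $j$. By~\eqref{eq:smooth},
\[
\E\, C_j \ \le \ n \, n_j \Big( \sum_{1 \le i \le j} \beta^{-(j-i)} + \sum_{i > j} \beta^{-(i-j)} \Big).
\]
Thus $\E\, C_0 \le 2n/\beta$, and $\E\, C_j \le 2 n\, n_j$ for $j \ge 1$.

Let $(j,\rho)$ be the open layer. It has $m \ge \beta n_j$ packets for each node $J$ of level $j$, and the offline schedule can deliver $\min\{m, |S_y \cap J|\}$ of them. Let $Z_J$ be the number of leaf tokens in $J$. We have $\sum_J (Z_J - |S_y \cap J|) \le C_0$. Also, $\min\{m, Z\} \ge Z - Z(Z-1)/m$ for every integer $Z \ge 0$. So the number of delivered packets is at least $\sum_J Z_J - C_j/m - C_0$. Its expectation is at least $n - 4n/\beta \ge n/2$.
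\end{proof}

\begin{lemma}
\label{lem:closed}
Let $0 \le k < K$, and suppose that all layers of tiers less than $k$ are closed under $y$. Then the closed layers contribute at most $2Nn v_k/\sqrt\beta$ to $\ALG(y)$, for every scheduling or coding algorithm.
\end{lemma}

\begin{proof}
If the window of $p$ has no on step, then everything received by step $d_p$ is independent of $M_p$, and $p$ is not delivered. The expected number of nodes on level $j$ that contain an on step is at most $n/n_j$.

By assumption, $\kappa(j, y_j) \ge k$ for every $j$. A closed layer has the form $(j, y_j - i)$ with $i \ge 1$. Its tier is at least $k - ui$, so its packets have weight at most $2^{ui} v_k \le \beta^{i/2} v_k$. It has $n_j \beta^{1-2i}$ packets per node. The total contribution is therefore at most
\[
N n v_k \sum_{i \ge 1} \beta^{1 - 3i/2} \ \le \ 2Nn v_k/\sqrt\beta . \qedhere
\]
\end{proof}

The additive constant $\delta$ is removed by repetition.

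\begin{lemma}
\label{lem:repeat}
Suppose that for every randomized scheduling (respectively, coding) algorithm there is a smooth profile $y$ with an open layer such that $\ALG(y) \le \OPT(y)/c$. Then no such algorithm is $c'$-competitive for $c' < c$, even if the packet sequence is known.
\end{lemma}

\begin{proof}
Repeat the packet sequence in $m$ consecutive frames of $D$ steps. We draw the fade states frame by frame. Fix the states of the frames before a given frame. Within that frame, the algorithm acts as a randomized algorithm for a single copy of the construction, if we count the earlier payloads among its random bits. Revealing these payloads to the receiver can only help it. We take the profile $y$ given by the hypothesis, and draw the states of the frame as $S_y$.

The resulting random instance is independent of the algorithm's random bits and of the payloads. It satisfies $\E[\ALG] \le \E[\OPT]/c$. By Lemma~\ref{lem:open}, $\E[\OPT] \ge m/2$. A $c'$-competitive algorithm would give $(1 - c'/c)\, m/2 \le \delta$, which fails for large $m$.
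\end{proof}

\begin{theorem}
\label{thm:lbsched}
Every randomized scheduling algorithm has competitive ratio $\Omega(\lambda \cdot \min\{\log 2W, \lambda\})$, even if the packet sequence is known.
\end{theorem}

\begin{proof}
Take $u = 1$, $L = N = \mu$, and $K = R = \min\{\mu, 1 + \lfloor \log W \rfloor\}$. Then~\eqref{eq:params} holds, and the layer $(j,k)$ has tier $k$. For each layer $(j,k)$, define a smooth profile $y^{j,k}$ by
\[
y^{j,k}_i = \min\{K, \ k + |i - j|\}.
\]
Under this profile, a layer $(i,k')$ is open exactly when $k' \ge k + |i-j|$. In particular, $(j,k)$ is open and all tiers less than $k$ are closed.

Let $F x_{i,k'}$ be the expected number of steps in which the algorithm sends a packet of the layer $(i,k')$. Then $\sum x_{i,k'} \le 1$. The algorithm's choices do not depend on the fade states, so it delivers at most $n x_{i,k'}$ packets of this layer in expectation. By Lemma~\ref{lem:closed},
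\[
\frac{\ALG(y^{j,k})}{n v_k} \ \le \ \frac{2N}{\sqrt\beta} + \sum_{(i,k') \,:\, k' \ge k + |i-j|} 2^{k-k'} x_{i,k'} .
\]
Sum this over the $NK$ layers $(j,k)$. The coefficient of each $x_{i,k'}$ is at most $\sum_{d \ge 0} (2d+1) 2^{-d} = 6$. Also, $N^2 K \le \Lambda^3 = \sqrt\beta$. The sum is therefore at most $8$.

Hence some layer $(j,k)$ has $\ALG(y^{j,k}) \le 8 n v_k/(NK)$, whereas $\OPT(y^{j,k}) \ge n v_k/2$ by Lemma~\ref{lem:open}. By Lemma~\ref{lem:repeat}, the competitive ratio is at least $NK/16$.
\end{proof}

A code need not divide its time among the layers, so this counting argument does not apply to it. We will count entropy instead, and for this we must compare different profiles. Recall that a set function $g$ is \emph{submodular} if $g(C \cup C') + g(C \cap C') \le g(C) + g(C')$ for all $C, C'$.

\begin{lemma}
\label{lem:burst}
Let $g$ be a nondecreasing submodular function on the subsets of $\{1, \ldots, F\}$. If two profiles satisfy $y \le y'$ in every coordinate, then $\E\, g(S_{y'}) \le \E\, g(S_y)$.
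\end{lemma}

\begin{proof}
Smoothness is not assumed, so it suffices to treat the case where $y'$ is obtained by adding $1$ to one coordinate $y_j$. This multiplies $b_j$ by $a = \beta^2$, divides $b_{j+1}$ by $a$, and changes no other mean. Below, $b_j$ and $b_{j+1}$ refer to $y$.

Fix a token on level $j+1$. Let $Z$ and $Z'$ be the sets of leaves reached by its descendants under $y$ and under $y'$. Let $Y$ and $Y'$ be the corresponding sets for a single offspring of this token, including the random placement of that offspring. Then $Z$ is the union of a Poisson number of independent copies of $Y$, with mean $b_{j+1}$. Likewise, $Z'$ is the union of a Poisson number of independent copies of $Y'$, with mean $b_{j+1}/a$.

A Poisson variable with mean $a b_j$ is a sum of $a$ independent Poisson variables with mean $b_j$. So we can write $Y' = Y_1 \cup \cdots \cup Y_a$, where each $Y_i$ is distributed as $Y$. (The $Y_i$ are dependent, since they lie in the same node of level $j$.) As $g$ is nondecreasing and submodular, every set $C$ satisfies
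\begin{equation}
\label{eq:gen}
\E\, g(C \cup Y') - g(C) \ \le \ a \, \big( \E\, g(C \cup Y) - g(C) \big).
\end{equation}

Define two linear operators on the finite-dimensional space of set functions:
\[
(Qf)(C) = b_{j+1} \big( \E f(C \cup Y) - f(C) \big), \qquad
(Q'f)(C) = \frac{b_{j+1}}{a} \big( \E f(C \cup Y') - f(C) \big).
\]
Inequality~\eqref{eq:gen} says that $Q'g \le Qg$ pointwise. The operators commute, because the order in which unions are taken does not matter. For $s \ge 0$, the exponential series shows that $(e^{sQ} f)(C)$ is the expected value of $f$ on the union of $C$ with a Poisson number of independent copies of $Y$, with mean $s b_{j+1}$. The analogous statement holds for $Q'$. Thus $e^{sQ}$ and $e^{sQ'}$ preserve pointwise inequalities, and
\[
(e^{Q} g)(C) = \E\, g(C \cup Z), \qquad (e^{Q'} g)(C) = \E\, g(C \cup Z').
\]
For $0 \le s \le 1$ we have
\[
\frac{d}{ds} \, e^{sQ'} e^{(1-s)Q} g \ = \ e^{sQ'} e^{(1-s)Q} (Q' - Q) g \ \le \ 0 .
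\]
Hence $\E\, g(C \cup Z') \le \E\, g(C \cup Z)$ for every $C$.

The tokens on level $j+1$ have the same distribution under $y$ and $y'$. Given these tokens, their sets of leaves are independent. We replace $Z$ by $Z'$ for one token at a time, taking for $C$ the union of the sets of the other tokens. No replacement increases the expectation of $g$.
\end{proof}

\begin{theorem}
\label{thm:lbcode}
Every randomized coding algorithm has competitive ratio $\Omega(\log\log D \cdot \min\{\log 2W, \log D\})$, even if the packet sequence is known.
\end{theorem}

\begin{proof}
Take $u = \lfloor 3 \log \Lambda \rfloor$. Let $h$ be the largest integer with $u \cdot 4^h \le \mu$, and put $L = 4^h$ and $K = \min\{u\mu, 1 + \lfloor \log W \rfloor\}$. Then~\eqref{eq:params} holds, and
\[
h = \Theta(\log\log D), \qquad K = \Theta(\min\{\log 2W, \log D\}), \qquad 2^{-u} \le 2/\sqrt\beta .
\]
Each of $K$, $h$ and $N$ is at most $\Lambda$, so $KhN \le \sqrt\beta$.

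\medskip\noindent\emph{A random sequence of profiles.}
The following process generates candidate profiles. It is only a tool of the analysis, and it does not depend on the algorithm. It starts with all layers open and has \emph{phases} $k = 0, \ldots, K-1$, each consisting of $h$ \emph{rounds}. In a round of phase $k$, each open layer of tier $k+i$ with $0 \le i < u$ is closed with probability $2^{-i-1}$, independently. As an exception, in the last round of phase $k$ the open layers of tier $k$ are closed with probability $1$.

Throughout phase $k$, all tiers less than $k$ are closed and all tiers from $k+u$ on are open. Consecutive layers on a level have tiers that differ by $u$. So the closed layers on each level form an initial segment, and they are described by the profile $y$ in which $y_j$ is the number of closed layers on level $j$. In phase $k$ we have $\lfloor k/u \rfloor \le y_j \le \lfloor k/u \rfloor + 2$ for all $j$, so $y$ is smooth. Let $y^s$ be the profile at the start of round $s$, and let $k(s)$ be the phase of that round, for $s = 1, \ldots, Kh$. Let $y^{Kh+1}$ be the final profile.

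\medskip\noindent\emph{The optimum.}
We use $1 - x \ge 4^{-x}$ for $0 \le x \le 1/2$. A given layer of tier $k(s)$ is open under $y^s$ with probability at least
\[
\prod_{i=0}^{u-1} (1 - 2^{-i-1})^h \ \ge \ 4^{-h} \ = \ 1/L .
\]
The $L$ layers of this tier are closed independently. So the event $G_s$ that at least one of them is open under $y^s$ has probability at least $1 - 1/e \ge 1/2$. By Lemma~\ref{lem:open},
\begin{equation}
\label{eq:opt}
\sum_{s=1}^{Kh} \E\left[ \mathbf 1_{G_s} \frac{\OPT(y^s)}{v_{k(s)}} \right] \ \ge \ \frac{Khn}{4} .
\end{equation}

\medskip\noindent\emph{The algorithm.}
We claim that
\begin{equation}
\label{eq:alg}
\sum_{s=1}^{Kh} \E\left[ \frac{\ALG(y^s)}{v_{k(s)}} \right] \ \le \ 6n .
\end{equation}
By averaging, it suffices to prove this with the algorithm's random bits fixed. Each $X_t$ is then a function of the payloads alone, and this function does not depend on the profile. Let $P(y)$ be the set of packets in the layers closed under $y$. For a fixed set $S$ of steps, define
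\[
g_y(S) = H(X_S \mid M_{P(y)})/l, \qquad \text{and let} \qquad \Phi(y) = \E\, g_y(S_y).
\]
As a conditional entropy, $g_y$ is nondecreasing and submodular. Since $0 \le g_y(S) \le |S|$, we have $0 \le \Phi(y) \le n$.

For a layer $\ell$, let $a_\ell(y)$ be the expected number of its packets that are delivered when $S = S_y$. Lemma~\ref{lem:entropy}, applied for each fixed $S$ to the set of all packets, gives $\sum_\ell a_\ell(y) \le \E|S_y| \le n$.

Now let $y \le y'$. We apply Lemma~\ref{lem:burst} to $g_{y'}$. Then, for each fixed $S$, we apply Lemma~\ref{lem:entropy} with $X = X_S$, $V = M_{P(y)}$ and $P = P(y') \setminus P(y)$. This gives
\[
\Phi(y) - \Phi(y') \ \ge \ \E\big[ g_y(S_y) - g_{y'}(S_y) \big] \ \ge \sum_{\substack{\ell \text{ open under } y \\ \ell \text{ closed under } y'}} a_\ell(y).
\]
Take $y = y^s$ and $y' = y^{s+1}$, write $k = k(s)$, and average over the choices made in round $s$:
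\[
\E\big[ \Phi(y^s) - \Phi(y^{s+1}) \mid y^s \big] \ \ge \ \frac12 \sum_{\substack{\ell \text{ open under } y^s \\ \kappa(\ell) < k + u}} 2^{k - \kappa(\ell)} a_\ell(y^s).
\]
The sum on the right is exactly the contribution of these layers to $\ALG(y^s)/v_k$. The tiers from $k+u$ on contribute at most $2^{-u} n \le 2n/\sqrt\beta$. By Lemma~\ref{lem:closed}, the closed layers contribute at most $2Nn/\sqrt\beta$. Therefore
\[
\frac{\ALG(y^s)}{v_{k(s)}} \ \le \ 2\, \E\big[ \Phi(y^s) - \Phi(y^{s+1}) \mid y^s \big] + \frac{4Nn}{\sqrt\beta}.
\]
Take expectations and sum over $s$. The first terms telescope to at most $2n$, and the second terms add up to at most $4n$. This proves~\eqref{eq:alg}.

By~\eqref{eq:opt} and~\eqref{eq:alg}, some smooth profile $y$ with an open layer satisfies $\ALG(y) \le 24\, \OPT(y)/(Kh)$. By Lemma~\ref{lem:repeat}, the competitive ratio is at least $Kh/24$.
\end{proof}

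\subsection{Assume the fade states are delayed and packets are sent uncoded}

From now on the packet sequence is unknown. We first reduce the problem to $D$ steps without feedback.

A \emph{block procedure} is an online algorithm for instances with steps $1, \ldots, D$ that uses no fade states. It comes with a rule by which the receiver \emph{recovers} at most one new alive packet in each on step. The set of recovered packets must be determined by the instance and the random bits. Recovered packets are delivered, and we credit a block procedure only with these. For a scheduling procedure, a packet is recovered when it is first sent in an on step.

\begin{lemma}
\label{lem:block}
A strictly $c$-competitive block procedure yields a strictly $2(c+1)$-competitive algorithm of the same kind (scheduling or coding) for feedback delay $D$.
\end{lemma}

\begin{proof}
Divide time into blocks of $D$ steps. A fair coin decides whether the odd or the even blocks are \emph{active}, and the algorithm idles in the others. At the start of an active block, the states of all earlier active blocks are known. So the transmitter knows which packets have been recovered. It runs the block procedure, with fresh random bits, on the other packets, with their windows cut down to the block.

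Fix an optimal schedule, and let $O_b$ be the set of packets that it delivers in block $b$. Fix the coin, and let $A^*$ be the set of all packets that the algorithm recovers. The instance given to the procedure in an active block $b$ has optimum at least $w(O_b \setminus A^*)$. The sets $O_b$ are disjoint, so
\[
c \cdot \E\, w(A^*) \ \ge \sum_{b \text{ active}} \E\, w(O_b \setminus A^*) \ \ge \sum_{b \text{ active}} w(O_b) - \E\, w(A^*).
\]
Averaging over the coin gives $(c+1)\, \E\, w(A^*) \ge \OPT/2$.
\end{proof}

We now consider a single block, and $\OPT$ denotes its optimum. Let $A_t$ be the set of packets recovered in the block before step $t$, and let $A$ be the set recovered by its end. The transmitter does not know these sets. Fix an integer $B \ge 2$, and put $z = \lceil \log_B 2D \rceil$.

\begin{definition}
{\bf Heads.} For $0 \le i \le z$, the \emph{$i$-th head} of an ordered list of packets consists of its first $B^i$ packets. It exists only if the list has at least $B^i$ packets. A head is \emph{fresh} in step $t$ if at least half of its packets lie outside $A_t$. A list is \emph{stale} in step $t$ if it has no fresh head.
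\end{definition}

\begin{lemma}
\label{lem:heads}
If a list is stale in step $t$, then each of its prefixes $P$ satisfies $|P| \le 2B\, |P \cap A|$.
\end{lemma}

\begin{proof}
Since $|A_t| \le D \le B^z/2$, the $z$-th head would be fresh if it existed. So the list has fewer than $B^z$ packets. If $P$ is nonempty, choose $i < z$ with $B^i \le |P| < B^{i+1}$. The $i$-th head lies in $P$ and is not fresh. Thus $|P \cap A| \ge B^i/2 \ge |P|/(2B)$.
\end{proof}

We use two kinds of lists, with ties broken in a fixed way.
\begin{enumerate}
\item The \emph{weight class} of $p$ is $\lfloor \log w_p \rfloor$. The list $\mathcal N_{t,k}$ holds the packets of weight class $k$ that are alive in step $t$, with the latest release time first.
\item The \emph{length class} of $p$ is $\lfloor \log_B |I_p| \rfloor \in \{0, \ldots, z\}$. The list $\mathcal H_{t,j}$ holds the packets of length class $j$ that are alive in step $t$, with the largest weight first.
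\end{enumerate}
Let $K' = \min\{\lfloor \log W \rfloor + 1, \lceil \log D \rceil + 2\}$, and let $k_t$ be the largest weight class alive in step $t$. The $K'$ integers $k$ with $k_t - K' < k \le k_t$ are the \emph{relevant} classes of step $t$. All our procedures idle when no packet is alive.

\begin{algorithm}[ht]
\caption{{\tt NEWEST}($B$), step $t$}
\begin{algorithmic}[1]
\STATE Choose a relevant class $k$ and an index $i \in \{0, \ldots, z\}$ uniformly at random.
\IF{the $i$-th head of $\mathcal N_{t,k}$ exists}
\STATE Send a uniformly random packet of this head.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{{\tt HEAVIEST}($B$), step $t$}
\begin{algorithmic}[1]
\STATE Choose $j$ and $i$ from $\{0, \ldots, z\}$ independently and uniformly at random.
\IF{the $i$-th head of $\mathcal H_{t,j}$ exists}
\STATE Send a uniformly random packet of this head.
\ENDIF
\end{algorithmic}
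\end{algorithm}

We state the analysis of {\tt NEWEST} in a form that also applies to coding.

\begin{lemma}
\label{lem:newest}
Suppose that a block procedure has the following property for every on step $t$ and every relevant class $k$. Conditioned on any history before step $t$ in which $\mathcal N_{t,k}$ is not stale, a packet of class $k$ is recovered in step $t$ with probability at least $\gamma$. Then the procedure is strictly $(8B + 4/\gamma)$-competitive.
\end{lemma}

\begin{proof}
Call a packet of weight class $k$ \emph{covered} if it is alive in some step $t$ in which $\mathcal N_{t,k}$ is stale. We first show that the covered packets have total weight at most $4B\, w(A)$.

Fix $k$. Let $t_1 < t_2 < \cdots$ be the steps $t$ in which $\mathcal N_{t,k}$ is stale, and put $t_0 = 0$. Let $P_i$ consist of the packets of $\mathcal N_{t_i,k}$ released after step $t_{i-1}$. Each $P_i$ is a prefix of a stale list, and the sets $P_i$ are disjoint. A covered packet of class $k$ belongs to $P_i$, where $t_i$ is the first of these steps in its window. By Lemma~\ref{lem:heads}, class $k$ has at most $2B$ times as many covered packets as recovered packets. Weights within a class differ by a factor less than $2$, and the claim follows.

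Fix an optimal schedule, and suppose that it delivers $p$ in step $t$. If the class of $p$ is not relevant in step $t$, then $K' \le k_t \le \lfloor \log W \rfloor$, and so $K' = \lceil \log D \rceil + 2$. In that case
\[
w_p \ < \ 2^{k_t - K' + 1} \ \le \ 2^{k_t}/(2D) \ \le \ \OPT/(2D),
\]
because sending the heaviest alive packet in the on step $t$ is a feasible schedule. All such packets together weigh at most $\OPT/2$.

If the class $k$ of $p$ is relevant, there are two cases. Either $\mathcal N_{t,k}$ is stale and $p$ is covered, or the conditional expectation of the weight recovered in step $t$ is at least $\gamma w_p/2$. Summing over these packets and taking expectations, we get
\[
\OPT/2 \ \le \ 4B\, \E\, w(A) + (2/\gamma)\, \E\, w(A). \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:heaviest}
{\tt HEAVIEST}$(B)$ is strictly $\big(4B(B+1) + 2(z+1)^2\big)$-competitive for arbitrary weights.
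\end{lemma}

\begin{proof}
Fix $\theta > 0$, and call a packet \emph{heavy} if its weight is at least $\theta$. The heavy packets of $\mathcal H_{t,j}$ form a prefix $\mathcal H^\theta_{t,j}$. Every head of this prefix is a head of $\mathcal H_{t,j}$. Call a heavy packet of length class $j$ \emph{covered} if it is alive in some step $t$ in which $\mathcal H^\theta_{t,j}$ is stale.

Fix $j$, and divide the block into cells of $B^j$ consecutive steps, of which the last may be shorter. In each cell, mark the first and the last step $t$ in which $\mathcal H^\theta_{t,j}$ is stale, if there are any. A window of length class $j$ has at least $B^j$ steps, so it cannot lie strictly between two steps of one cell. Hence every covered packet of this class is alive in a marked step. Such a window has fewer than $B^{j+1}$ steps, so it meets at most $B+1$ cells and contains at most $2(B+1)$ marked steps. By Lemma~\ref{lem:heads}, the number of covered packets of length class $j$ is at most
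\[
\sum_{t \text{ marked}} |\mathcal H^\theta_{t,j}| \ \le \ 2B \sum_{t \text{ marked}} |\mathcal H^\theta_{t,j} \cap A| .
\]
This is at most $4B(B+1)$ times the number of heavy packets of length class $j$ in $A$.

Fix an optimal schedule. Let $O^\theta$ be the set of heavy packets that it delivers, and let $A^\theta$ be the set of heavy packets in $A$. Suppose that the optimal schedule delivers $p \in O^\theta$, of length class $j$, in step $t$. If $\mathcal H^\theta_{t,j}$ is stale, then $p$ is covered. Otherwise it has a fresh head, and a heavy packet is recovered in step $t$ with conditional probability at least $1/(2(z+1)^2)$. Therefore
\[
|O^\theta| \ \le \ \big( 4B(B+1) + 2(z+1)^2 \big)\, \E |A^\theta| .
\]
Integrating over $\theta \in (0,\infty)$ proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:ubsched}
For $D \ge 4$, there is a randomized online scheduling algorithm that is strictly $O(\lambda \cdot \min\{\log 2W, \lambda\})$-competitive.
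\end{theorem}

\begin{proof}
Take $B = \lceil \sqrt{\log D}\, \rceil$, so that $B = O(\lambda)$ and $z = O(\lambda)$. The procedure {\tt NEWEST} satisfies the hypothesis of Lemma~\ref{lem:newest} with $\gamma = 1/(2K'(z+1))$. Its ratio is thus $O(\lambda \log 2W)$. By Lemma~\ref{lem:heaviest}, the ratio of {\tt HEAVIEST} is $O(\lambda^2)$. We apply Lemma~\ref{lem:block} to {\tt NEWEST} if $\log 2W \le \lambda$, and to {\tt HEAVIEST} otherwise.
\end{proof}

\subsection{Assume the fade states are delayed and packets may be coded}

The procedure {\tt NEWEST} loses a factor $z+1$ by guessing which head is fresh. With coding, we can try many heads in one step. We take $B = 2$, so $z = \lceil \log 2D \rceil$, and we put $z' = \lceil \log(2z+2) \rceil = O(\log\log D)$.

\begin{algorithm}[ht]
\caption{{\tt XOR-NEWEST}, step $t$}
\begin{algorithmic}[1]
\STATE Choose a relevant class $k$ and an exponent $a \in \{0, \ldots, z'\}$ uniformly at random.
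\FOR{each head of $\mathcal N_{t,k}$, independently}
\STATE With probability $2^{-a}$, draw a uniformly random packet of this head.
\ENDFOR
\STATE Send the bitwise exclusive-or of the payloads drawn, counted with multiplicity.
\end{algorithmic}
\end{algorithm}

The recovery rule is as follows. If step $t$ is on and exactly one of the draws is a packet outside $A_t$, the receiver cancels the other draws and recovers that packet. Otherwise it discards the transmission. Every packet drawn is alive, so a recovered packet meets its deadline.

\begin{theorem}
\label{thm:ubcode}
For $D \ge 4$, there is a randomized online coding algorithm that is strictly $O(\log\log D \cdot \min\{\log 2W, \log D\})$-competitive. Each of its transmissions is the exclusive-or of $O(\log D)$ payloads.
\end{theorem}

\begin{proof}
Consider an on step $t$, a relevant class $k$, and a history in which $\mathcal N_{t,k}$ is not stale. Let $f_i$ be the fraction of its $i$-th head that lies outside $A_t$, and let $U = \sum_i f_i$. Some head is fresh, so $1/2 \le U \le z+1$. The exponent $a = \lceil \log 2U \rceil$ therefore lies in $\{0, \ldots, z'\}$, and $\sigma = 2^{-a} U$ lies in $(1/4, 1/2]$.

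With probability $1/(K'(z'+1))$, the procedure chooses this $k$ and this $a$. The $i$-th head then yields a packet outside $A_t$ with probability $\pi_i = 2^{-a} f_i$, independently of the other heads. The $\pi_i$ sum to $\sigma$. Exactly one head yields such a packet with probability
\[
\sum_i \pi_i \prod_{i' \ne i} (1 - \pi_{i'}) \ \ge \ \sigma(1 - \sigma) \ \ge \ \frac{3}{16}.
\]
So Lemma~\ref{lem:newest} applies with $\gamma = 3/(16K'(z'+1))$, and {\tt XOR-NEWEST} is strictly $O(K' \log\log D)$-competitive. Since $K' = O(\min\{\log 2W, \log D\})$, Lemma~\ref{lem:block} completes the proof.
\end{proof}

This finishes the proof of Theorem~\ref{thm:main}.

\subsection{Assume the fade states are never reported}

Finally, we consider an on/off link with no feedback at all. The role of the delay is then played by the length of the longest window.

\begin{theorem}
\label{thm:nofeedback}
Assume that the transmitter never learns any fade state, and that every window has at most $D$ steps, where $D \ge 4$ is known. Then the optimal competitive ratios of randomized scheduling and coding algorithms are those given in Theorem~\ref{thm:main}.
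\end{theorem}

\begin{proof}
All windows in our lower bounds have at most $D$ steps, and withholding feedback cannot help an algorithm. For the upper bounds, note that a window of at most $D$ steps meets at most one active block. So the algorithm of Lemma~\ref{lem:block} never needs to know what was recovered in an earlier block.
\end{proof}

In this setting the transmissions do not depend on the channel. They can therefore be broadcast to any number of receivers, each with its own fade states. Every receiver obtains, in expectation, the stated fraction of the throughput of the best offline schedule designed for that receiver alone.

We have not optimized the constants. Finding the leading constants in Theorem~\ref{thm:main} is open, even for unit weights.

\end{document}
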